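# Differential transcendence in the time-invariant linear-quadratic optimal control problem for a fractional-order system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite-horizon linear-quadratic problem for a Caputo system of order $\alpha\in(1/2,1)$ with constant coefficients, in arbitrary dimensions. On constant histories, the coinvariant gradient of the value functional is given by a matrix $\Pi(T)$ depending on the horizon. For $\alpha=1$, this matrix would solve the Riccati equation. We prove that all entries of $\Pi$ satisfy algebraic differential equations, with Mittag-Leffler functions admitted as coefficients, if and only if $QA^{j-1}B=0$ whenever $j\alpha$ is not an integer. Here $A$, $B$ are the system matrices and $Q$ is the running state weight. In all other cases, no finite system of Riccati-type ordinary differential equations with such coefficients produces $\Pi$. For scalar problems, the criterion also applies to the optimal value. For the scalar fractional integrator without terminal cost, we show in addition that the Riemann–Liouville derivatives and integrals of the value, of all real orders, are algebraically independent.

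## 1. Introduction

For a linear ordinary differential equation with a quadratic cost, the optimal result and the optimal feedback are read off from one matrix, which solves the Riccati equation. This paper asks when something of this kind survives for a Caputo derivative of order $\alpha\in(1/2,1)$, that is, in the fractional linear-quadratic optimal control problem (FLQOCP).

The known general solutions of the FLQOCP are infinite-dimensional. Han, Lin, and Yong [9] represented the optimal control through a family of Fredholm integral equations. Gomoyunov [7] used the same family to express the value functional, its fractional coinvariant ($ci$-) gradient, and an optimal positional strategy. He also noted [7, Remark 3.1] that for $Q=0$ the method of [6] reduces the problem to one for ordinary differential equations. For Volterra systems, there are Banach-space-valued Riccati equations [1] and Riccati–Volterra equations [8]. Finite-dimensional Riccati equations, ordinary or fractional, appear as approximations [1, 12], and the survey [13, O3] lists an intrinsic Riccati theory as an open problem. We know of no published proof that a finite-dimensional description can be impossible.

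We settle this question for ordinary differential equations and constant coefficients. Let $2\Pi(T)x_0$ be the $ci$-gradient of the value functional at the constant history $x_0$, when the remaining time is $T$. We prove that $\Pi$ is differentially algebraic over a field containing the Mittag-Leffler functions if and only if

$$
QA^{j-1}B=0\quad\text{for every } j\in\mathbb N \text{ with } j\alpha\notin\mathbb N. \tag{1.1}
$$

Under (1.1), we exhibit a finite system of ordinary differential equations that gives $\Pi$. Otherwise, the Fredholm equation of [7, 9] cannot be replaced by any finite system with rational right-hand sides over this field. The criterion covers every $\alpha\in(1/2,1)$, every dimension, and every terminal weight. It needs no genericity, controllability, or relative degree assumption.

Some comments on the scope and on the origin of the methods are in order.

(i) In general the criterion concerns $\Pi$. Corollary 4.2 transfers it to the value or to the feedback gain under additional assumptions.

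(ii) Fractional equations are treated only in the example ${}^CD^\alpha x=u$ with cost $\int(x^2+u^2)$. There we exclude every polynomial relation between fractional derivatives and integrals of the value, and likewise of the gain. Systems of fractional equations with auxiliary unknowns are not excluded.

(iii) Several tools are borrowed. The equations in the horizon are of Chandrasekhar type [10]. The reduction to integral equations on a ray follows the approach used for scalar fractional filtering in [2]; see also [11] for the link with Zakharov–Shabat systems. The derivations below are versions of Écalle's alien derivations [5], and their use for proving independence also goes back to him. They are computed for other Fredholm determinants in [3]. Their commutation rule is the infinitesimal form of the dressing method [15].

(iv) The new step is Lemma 4.7. If a certain trace has a pole, two of these derivations generate infinitely many independent solutions of the linearization of any supposed differential equation. In the FLQOCP, this trace is a rational function of $s^\alpha$ vanishing at zero and at infinity. It therefore has a pole unless it vanishes identically, and this leads to (1.1).

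Sections 2 and 3 fix the notation and the problem. Section 4 proves the criterion, Section 5 treats fractional equations, and Section 6 concludes. The proofs of four auxiliary propositions are in Appendices A and B.

## 2. Notation

We write $E_{\kappa,\beta}(z)=\sum_{j\ge0}z^j/\Gamma(\kappa j+\beta)$. Let $\mathcal K$ be the smallest field of functions of $T>0$ that is closed under differentiation and contains $\mathbb C$ and all functions

$$
T^\beta,\qquad E_{\kappa,\beta}(cT^\kappa),\qquad \kappa>0,\ \beta\in\mathbb R,\ c\in\mathbb C.
$$

A real-analytic function $F$ is *D-algebraic* if $F,F',F'',\dots$ are algebraically dependent over $\mathcal K$. A matrix is D-algebraic if all its entries are. We use the same term over other differential fields, which are then named.

Equivalently, the differential field generated by $F$ has finite transcendence degree. Hence the property is transitive in towers of fields. It is preserved by algebraic operations, differentiation, and solving finite systems $z'=F(T,z)$ that are rational in $z$ with D-algebraic coefficients.

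Let $\mathcal L$ be the Riemann surface of the logarithm. All sectors lie in $\mathcal L$ and have finite opening. For a function on $\mathcal L$, put $F^{[j]}(s)=F(se^{i\pi j})$. A function is *moderate* in an open sector if, in each closed subsector, it is holomorphic and of at most polynomial growth for large $|T|$. The letters $c$ and $M$ in estimates denote positive constants.

**Lemma 2.1.** *If a function is moderate in a sector of opening greater than $\pi$ and decays exponentially along one ray of that sector, then it is zero.*

This is classical. The Phragmén–Lindelöf principle spreads the exponential decay to all closed subsectors. One of them contains a half-plane, where Carlson's theorem applies [14, §§5.6–5.8].

## 3. Fractional linear-quadratic optimal control problem (FLQOCP)

Let $\alpha\in(1/2,1)$. Consider the system and the cost

$$
({}^CD^\alpha x)(\tau)=Ax(\tau)+Bu(\tau),\qquad x(\tau)\in\mathbb R^n,\quad u(\tau)\in\mathbb R^m,
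$$

$$
\langle x(T),Px(T)\rangle+\int_t^T\big(\langle x,Qx\rangle+\langle u,Ru\rangle\big)\,d\tau .
$$

The matrices are real and constant, and $P\ge0$, $Q\ge0$, $R>0$ are symmetric. The value functional $\rho(t,w)$ is the infimum of the cost over bounded measurable controls, given the history $w$ of the motion on $[0,t]$. Replacing $B$ by $BR^{-1/2}$, we assume $R=I$. This changes neither $\rho$ nor (1.1). Put

$$
S=BB^\top,\quad C=Q^{1/2},\quad e(\tau)=\tau^{\alpha-1}E_{\alpha,\alpha}(A\tau^\alpha),\quad b(\tau)=I+\int_0^\tau e(\xi)A\,d\xi .
$$

We use the following results of [7, Theorems 4.3 and 5.2]. Along every continuation $x$ of $w$ with bounded Caputo derivative,

$$
\rho(t+h,x|_{[0,t+h]})-\rho(t,w)=h\,\partial_t^\alpha\rho+\Big\langle\nabla^\alpha\rho,\int_t^{t+h}{}^CD^\alpha x\,d\tau\Big\rangle+o(h).
$$

The $ci$-derivatives so defined satisfy the Hamilton–Jacobi–Bellman equation

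$$
\partial_t^\alpha\rho+\langle\nabla^\alpha\rho,Aw(t)\rangle+\langle w(t),Qw(t)\rangle-\tfrac14\|B^\top\nabla^\alpha\rho\|^2=0,
$$

and the strategy $U^\circ=-\frac12B^\top\nabla^\alpha\rho$ generates $\varepsilon$-optimal controls.

For a constant history $w\equiv x_0$, write

$$
\rho(t,w)=\langle x_0,V(T-t)x_0\rangle,\qquad \nabla^\alpha\rho(t,w)=2\Pi(T-t)x_0,
$$

with $V$ symmetric. We call $B^\top\Pi$ the *gain*. Adding the three gradient formulas of [7, Section 4.6] gives

$$
\Pi(T)x_0=e(T)^\top Px(T)+\int_0^Te(\tau)^\top Qx(\tau)\,d\tau, \tag{3.1}
$$

where $x$ is the motion from $x(0)=x_0$ under the optimal square integrable control. Thus $\Pi(T)x_0$ is the initial value of the adjoint variable.

Continuing a constant history by the same constant, we obtain

$$
V'=\Pi^\top A+A^\top\Pi+Q-\Pi^\top S\Pi. \tag{3.2}
$$

For $\alpha=1$, one has $\Pi=V$, and (3.2) is the Riccati equation. For $\alpha<1$, the question is whether finitely many further equations can close it.

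## 4. Criterion for differential algebraicity

### 4.1. Formulation

**Theorem 4.1.** *In the problem of Section 3, the matrix $\Pi$ is D-algebraic if and only if (1.1) holds. In that case, $V$ is D-algebraic as well.*

**Corollary 4.2.**

(a) *If $n=m=1$, then $V$ is D-algebraic if and only if $QB=0$.*

(b) *If $\operatorname{rank}B=n$, then the gain is D-algebraic if and only if $Q=0$.*

(c) *If $P=0$ and $\operatorname{rank}Q=1$, then $V$ and the gain are both D-algebraic if and only if (1.1) holds.*

For irrational $\alpha$, condition (1.1) says that the control has no influence on $Qx$. For rational $\alpha$, there are other cases. For instance, take

$$
{}^CD^\alpha x_1=x_2,\qquad {}^CD^\alpha x_2=x_3,\qquad {}^CD^\alpha x_3=u
$$

with cost $\int(x_1^2+u^2)$. The value and the gain are both D-algebraic for $\alpha=2/3$ and for no other $\alpha\in(1/2,1)$.

### 4.2. Dependence on the horizon

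For $x_0,\ell\in\mathbb R^n$, consider on $[0,T]$ the system

$$
\begin{aligned}
x(\tau)&=b(\tau)x_0-\int_0^\tau e(\tau-\xi)Sp(\xi)\,d\xi,\\
p(\tau)&=e(T-\tau)^\top\ell+\int_\tau^Te(\xi-\tau)^\top Qx(\xi)\,d\xi .
\end{aligned} \tag{4.1}
$$

**Proposition 4.3.** *System (4.1) has a unique square integrable solution. Define matrices $y,\gamma,k,q$, depending on $T$, by*

$$
x(T)=yx_0-\gamma\ell,\qquad p(0)=kx_0+q\ell .
$$

*They are real-analytic, $(y,\gamma,k)\to(I,0,0)$ as $T\to0$, and*

$$
k'=qQy,\qquad y'=q^\top(A-Sk),\qquad \gamma'=q^\top Sq, \tag{4.2}
$$

$$
\Pi=k+qP(I+\gamma P)^{-1}y. \tag{4.3}
$$

Everything is therefore determined by $q$. We single out the $n\times m$ matrix

$$
r(T)=-Cq(T)^\top B .
$$

**Proposition 4.4.**

(a) *If (1.1) holds, the entries of $q$ belong to $\mathcal K$.*

(b) *If $\Pi$ is D-algebraic, so is $r$.*

Both propositions are proved in Appendix A.

### 4.3. Integral equations on a ray

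Put $g(\tau)=Ce(\tau)B$. Its Laplace transform is

$$
G(s)=C(s^\alpha I-A)^{-1}B=\sum_{j\ge1}CA^{j-1}B\,s^{-j\alpha},
$$

where the series converges for large $|s|$.

We say that a meromorphic $n\times m$ matrix $f$ on $\mathcal L$ satisfies *Condition* $(\ast)$ if, in every sector, it has finitely many poles and is $O(|s|^\alpha)$ both as $s\to0$ and as $s\to\infty$.

**Proposition 4.5.** *There are meromorphic matrices on $\mathcal L$ of the form*

$$
\Phi=\begin{pmatrix}I_m\\ G\end{pmatrix}\Omega,\qquad \Psi=\begin{pmatrix}-G^\top\\ I_n\end{pmatrix}\widetilde\Omega
$$

*with the following properties.*

(a) *They are holomorphic and of full column rank for $|\arg s|\le\pi/2$. In every sector they have finitely many poles and are bounded near zero, and $\Omega,\widetilde\Omega\to I$ at infinity.*

(b) *We have $\Phi^\top\Phi^{[\pm1]}=I$ and $\Psi^\top\Psi^{[\pm1]}=I$. The matrix $f=(\Psi^{[1]})^\top\Phi^{[-1]}$ satisfies Condition $(\ast)$, and*

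$$
\Phi^{[-1]}-\Phi^{[1]}=\Psi f,\qquad \Psi^{[-1]}-\Psi^{[1]}=-\Phi f^\top. \tag{4.4}
$$

(c) *If (1.1) fails, then $\chi=\operatorname{tr}\big(f\,(f^{[-1]})^\top\big)$ has a pole on $\mathcal L$.*

Let $f$ be any matrix satisfying Condition $(\ast)$. Suppose that the outward ray $\Gamma_\theta=\{\arg\sigma=\theta\}$ contains no pole of $f$. We seek a matrix $Y=(Y_{\cdot1},Y_{\cdot2})$, with blocks of sizes $n$ and $m$, such that

$$
\begin{aligned}
Y_{\cdot1}(s)&=\begin{pmatrix}I\\0\end{pmatrix}-\frac1{2\pi i}\int_{\Gamma_\theta}\frac{Y_{\cdot2}(-\sigma)f(\sigma)^\top e^{-\sigma T}}{\sigma+s}\,d\sigma,\\
Y_{\cdot2}(s)&=\begin{pmatrix}0\\I\end{pmatrix}+\frac1{2\pi i}\int_{\Gamma_\theta}\frac{Y_{\cdot1}(\sigma)f(\sigma)e^{-\sigma T}}{\sigma-s}\,d\sigma .
\end{aligned} \tag{4.5}
$$

Here $s\in\mathbb C$, and the sheet of $\sigma$ matters only in $f(\sigma)$.

This is a closed system for the bounded functions $Y_{\cdot1}(\sigma)$ and $Y_{\cdot2}(-\sigma)$ on $\Gamma_\theta$. In closed subsectors of $|\arg T+\theta|<\pi/2$, its operator has norm at most

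$$
M\int_0^\infty v^{\alpha-1}e^{-cv|T|}\,dv=O(|T|^{-\alpha}).
$$

For large $|T|$, the Neumann series thus gives a unique solution $Y_\theta$, holomorphic in $T$ and in $s\notin e^{i\theta}\mathbb R$. When $\pm s$ is close to $\Gamma_\theta$, we turn the ray of integration slightly away from it. This shows that

$$
Y_\theta=I+O(|T|^{-\alpha})\ \text{ uniformly in } s,\qquad Y_\theta=I+O(1/s)\ \text{ as } s\to\infty. \tag{4.6}
$$

Put

$$
r_\theta(T)=\lim_{s\to\infty}s\,(Y_\theta)_{12}(s)=-\frac1{2\pi i}\int_{\Gamma_\theta}(Y_\theta)_{11}(\sigma)f(\sigma)e^{-\sigma T}\,d\sigma .
$$

**Proposition 4.6.** *Let $f$ be taken from Proposition 4.5. For all but finitely many $\theta\in(-\pi/8,\pi/8)$, the matrix $r$ extends holomorphically to large $T$ in a sector around the positive axis, and there*

$$
r(T)-r_\theta(T)=O(e^{-c|T|}). \tag{4.7}
$$

Propositions 4.5 and 4.6 are proved in Appendix B.

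### 4.4. A transcendence lemma of general form

**Lemma 4.7.** *Let $f$ satisfy Condition $(\ast)$, and let $\operatorname{tr}\big(f\,(f^{[-1]})^\top\big)$ have a pole $\omega\in\mathcal L$. Then a real-analytic matrix $r$ with the property stated in Proposition 4.6 is not D-algebraic.*

*Proof.* Suppose that $r$ is D-algebraic.

**Step 1. Functions in large sectors.** The equations for the entries of $r$ involve finitely many generators of $\mathcal K$. For each such generator $E_{\kappa,\beta}(cT^\kappa)$ with $c\ne0$, put

$$
\mu_\theta(T)=\frac1{2\pi i}\int\frac{e^{sT}s^{\kappa-\beta}}{s^\kappa-c}\,ds .
$$

The contour arrives along $\arg s=\theta-\pi$, goes around the origin on a circle of radius less than $|c|^{1/\kappa}$, and leaves along $\arg s=\theta+\pi$.

Let $|\theta|<\pi/2$ and let the contour avoid the poles. By Hankel's formula and the residue theorem, $T^{\beta-1}E_{\kappa,\beta}(cT^\kappa)-\mu_\theta(T)$ is a finite linear combination of exponentials. Powers and exponentials are D-algebraic over $\mathbb C$. Hence $r$ is D-algebraic over the differential field generated by these finitely many $\mu_\theta$.

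Put $\theta_+=\arg\omega$ and $\theta_-=\theta_+-\pi$. We also write $\omega$ for its projection to $\mathbb C$. Let $\mathcal Z\subset\mathbb C$ consist of the points $\pm\zeta$, where $\zeta$ is a pole of $f$ on $\Gamma_{\theta_+}\cup\Gamma_{\theta_-}$. Then $\pm\omega\in\mathcal Z$.

Take a bounded open interval $\Theta$ containing $0$ and $\theta_\pm$. Let $\Sigma$ be the finite set of $\theta\in\Theta$ for which either $\theta\in\theta_++\pi\mathbb Z$, or $\Gamma_\theta$ meets a pole of $f$, or the contour of some $\mu_\theta$ meets a pole of its integrand. Fix $\theta_0\in\Theta\setminus\Sigma$ with $|\theta_0|<\pi/8$ for which (4.7) holds.

For $\theta\in\Theta\setminus\Sigma$, call the following functions of $T$ *basic*:

- the functions $\mu_\theta$;
- the entries of $r_\theta$;
- the Taylor coefficients in $s$ of the entries of $Y_\theta$ at the points of $\mathcal Z$.

They are locally independent of $\theta$ by Cauchy's theorem, applied termwise to the Neumann series. For each component $\mathcal I$ of $\Theta\setminus\Sigma$, they therefore glue to functions in the sector $\operatorname{dist}(-\arg T,\mathcal I)<\pi/2$, whose opening exceeds $\pi$. These functions are moderate. For $\mu_\theta$, take the circle of radius $1/|T|$; for the others, use (4.6).

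Let $\mathfrak A$ be the ring of differential polynomials over $\mathbb C[T]$ with one indeterminate for each basic function. Denote its derivation by $\partial$, and the evaluation of $a\in\mathfrak A$ in the direction $\theta$ by $a_\theta$.

**Step 2. Crossing a direction.** Let $\theta\in\Sigma$, let $\epsilon>0$ be small, and let $T$ be large in a narrow sector around $\arg T=-\theta$. For $t\in[0,1]$, replace the integrals in (4.5) and in the definition of $r_\theta$ by

$$
(1-t)\int_{\Gamma_{\theta-\epsilon}}+\;t\int_{\Gamma_{\theta+\epsilon}} .
$$

This gives $Y^t$ and $r^t$, smooth in $t$. The bounds (4.6) hold for $Y^t-I$ and for $\partial_tY^t$, uniformly in $t$. Put also $\mu^t=(1-t)\mu_{\theta-\epsilon}+t\mu_{\theta+\epsilon}$. Every $a\in\mathfrak A$ now has evaluations $a^t$, uniformly moderate, with $a^0=a_{\theta-\epsilon}$ and $a^1=a_{\theta+\epsilon}$.

In the double wedge $\mathcal W=\{\pm\sigma:|\arg\sigma-\theta|\le\epsilon\}$, define

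$$
N(\sigma)=\begin{pmatrix}0&e^{-\sigma T}f(\sigma)\\0&0\end{pmatrix},\qquad N(-\sigma)=-N(\sigma)^\top .
$$

By the Plemelj formulas, as $s$ moves counterclockwise, $Y^t$ is multiplied on the right by $I+(1-t)N$ on entering $\mathcal W$ and by $I+tN$ on leaving it. Liouville's theorem gives $\det Y^t=1$.

Put $Z=Y^tN(Y^t)^{-1}$ in $\mathcal W$. Since $N^2=0$, differentiating the jump relations shows that $\partial_tY^t\,(Y^t)^{-1}+Z\mathbf 1_{\mathcal W}$ has no jumps. It is bounded near zero and vanishes at infinity. Hence it equals the sum $Z^-$ of the principal parts of $Z$, and

$$
\partial_tY^t=(Z^--Z\mathbf 1_{\mathcal W})Y^t,\qquad \partial_tr^t=\lim_{s\to\infty}s\,Z^-_{12}(s). \tag{4.8}
$$

Also, by the residue theorem, each $\partial_t\mu^t$ is a constant multiple of $\exp(-\lambda e^{i\theta}T)$ for some $\lambda>0$.

It follows that $a_{\theta+\epsilon}-a_{\theta-\epsilon}$ is exponentially small near $\arg T=-\theta$ for every basic $a$. By Cauchy's estimates, the same holds for every $a\in\mathfrak A$. By Lemma 2.1, the differential ideal

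$$
\mathfrak J=\{a\in\mathfrak A:a_\theta=0\}
$$

does not depend on $\theta\in\Theta\setminus\Sigma$.

**Step 3. Derivations that preserve all relations.** Let $\theta$ be $\theta_+$ or $\theta_-$. Then all poles of $Z$ belong to $\mathcal Z$. At $\pm\lambda e^{i\theta}\in\mathcal Z$, where $\lambda>0$, each Laurent coefficient of $Z$ is $\exp(-\lambda e^{i\theta}T)$ times a polynomial in $T$ and in the basic functions. Here we use $\det Y^t=1$. Thus (4.8) and the formula for $\partial_t\mu^t$ take the form

$$
\partial_ta^t=\sum_\lambda \exp(-\lambda e^{i\theta}T)\,(\delta_\lambda a)^t, \tag{4.9}
$$

with $\lambda$ in a fixed finite set of positive numbers. This defines $\delta_\lambda$ on the indeterminates. Extend it to a derivation of $\mathfrak A$ by

$$
\delta_\lambda T=0,\qquad \delta_\lambda\partial=(\partial-\lambda e^{i\theta})\delta_\lambda .
$$

Then (4.9) holds for all $a\in\mathfrak A$.

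We claim that $\delta_\lambda\mathfrak J\subset\mathfrak J$. Let $a\in\mathfrak J$, so that $a^0=a^1=0$. On the ray $\arg T=-\theta$, Taylor's formula in $t$ and (4.9) give the expansion

$$
0\sim\sum_{\nu>0}e^{-\nu|T|}\,(a_{(\nu)})^0,\qquad a_{(\nu)}=\sum_{j\ge1}\frac1{j!}\sum_{\lambda_1+\dots+\lambda_j=\nu}\delta_{\lambda_1}\cdots\delta_{\lambda_j}a .
$$

The exponents $\nu$ form a discrete set, and the remainder can be given any exponential order of decay. The first nonzero coefficient would itself decay exponentially, contrary to Lemma 2.1. Hence all $a_{(\nu)}$ lie in $\mathfrak J$. Now $a_{(\lambda)}-\delta_\lambda a$ involves only the $\delta_{\lambda'}$ with $\lambda'<\lambda$. The claim follows by induction on $\lambda$.

Let $\mathcal R$ be the ring of Laurent polynomials in a symbol $e^{\omega T}$ over $\mathfrak A/\mathfrak J$, with $\partial e^{\omega T}=\omega e^{\omega T}$. Taking $\delta_{|\omega|}$ in the direction $\theta_\pm$, we obtain derivations

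$$
\Delta_\pm=e^{\mp\omega T}\delta_{|\omega|}
$$

of $\mathcal R$ that annihilate $T$ and $e^{\omega T}$ and commute with $\partial$. Each $\Delta_\pm\mu$ is a constant multiple of $e^{\mp\omega T}$. Hence every product of at least two of the $\Delta_\pm$ annihilates all $\mu$ and their derivatives.

**Step 4. Commutators.** Consider pairs of formal Laurent series, one at $\omega$ and one at $-\omega$, with matrix coefficients over $\mathcal R$. For such a pair $Z$, let $Z^-$ be the sum of its two principal parts, expanded at both points, and put $Z^+=Z-Z^-$. The pairs with $Z=Z^+$ are closed under multiplication, and so are those with $Z=Z^-$.

Let $Y$ be the pair formed from the basic Taylor coefficients, and let $\mathbf r$ be the matrix over $\mathcal R$ that represents $r_\theta$. Let $N$ be a pair with coefficients in $\mathbb C[T,e^{\pm\omega T}]$. Say that a derivation $\Delta$ annihilating this ring *corresponds to* $N$ if

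$$
\Delta Y=-Z^+Y,\qquad \Delta\mathbf r=\lim_{s\to\infty}sZ^-_{12},\qquad\text{where } Z=YNY^{-1}.
$$

By (4.8), $\Delta_\pm$ corresponds to the pair $N_\pm$ given near $\omega$ by

$$
N_+=\begin{pmatrix}0&e^{-sT}f\\0&0\end{pmatrix},\qquad N_-=\begin{pmatrix}0&0\\e^{sT}\tilde f&0\end{pmatrix},\qquad \tilde f=-(f^{[-1]})^\top,
$$

and near $-\omega$ by $N_\pm(-s)=-N_\pm(s)^\top$.

If $\Delta_1,\Delta_2$ correspond to $N_1,N_2$, then $[\Delta_1,\Delta_2]$ corresponds to $[N_2,N_1]$. Indeed, $\Delta_1Z_2=-[Z_1^+,Z_2]$, so that

$$
\Delta_1\Delta_2Y=\big([Z_1^+,Z_2]^++Z_2^+Z_1^+\big)Y,\qquad \Delta_1\Delta_2\mathbf r=-\lim_{s\to\infty}s\,[Z_1^+,Z_2]^-_{12}.
$$

Subtract the same expressions with the indices exchanged, and use the identity

$$
[Z_1^+,Z_2]+[Z_1,Z_2^+]=[Z_1,Z_2]+[Z_1^+,Z_2^+]-[Z_1^-,Z_2^-].
$$

Since $[Z_1^-,Z_2^-]=O(s^{-2})$ at infinity, the assertion follows.

Define $\Delta^{(0)}=\Delta_+$ and $\Delta^{(j+1)}=\frac12[[\Delta_+,\Delta_-],\Delta^{(j)}]$. By induction, $\Delta^{(j)}$ corresponds to

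$$
N^{(j)}(s)=\begin{pmatrix}0&e^{-sT}(f\tilde f)^jf\\0&0\end{pmatrix}\ \text{ near }\omega,\qquad N^{(j)}(-s)=-N^{(j)}(s)^\top .
$$

Let $\nu_j$ be the order of the pole of $(f\tilde f)^jf$ at $\omega$. Since $\operatorname{tr}(f\tilde f)$ has a pole there, the spectral radius of $f\tilde f$ is at least $c/|s-\omega|$ nearby. Thus $(f\tilde f)^{j+1}$ has a pole of order at least $j+1$, and $\nu_j\to\infty$.

The matrix $\Delta^{(j)}\mathbf r$ is the sum of the residues of $(YN^{(j)}Y^{-1})_{12}$ at $\pm\omega$. Evaluate it in the direction $\theta_0$ and let $T\to+\infty$. By (4.6), all Taylor coefficients of $Y-I$ tend to zero. As $N^{(j)}$ is lower triangular near $-\omega$, the leading term comes from $\omega$. For $\nu_j\ge1$ we get

$$
(\Delta^{(j)}\mathbf r)_{\theta_0}=e^{-\omega T}\,T^{\nu_j-1}\big(c_j+o(1)\big), \tag{4.10}
$$

where $c_j$ is a nonzero constant matrix. Consequently, for some entry $v$ of $\mathbf r$, the functions $(\Delta^{(j)}v)_{\theta_0}$, $j\ge1$, span an infinite-dimensional space over $\mathbb C$.

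**Step 5. Contradiction.** Let $\mathcal B\subset\mathfrak A/\mathfrak J$ be the $\mathbb C$-algebra generated by the $\mu$ and their derivatives. By Step 1, the entry of $r$ that corresponds to $v$ is annihilated by a nonzero differential polynomial $\mathcal P$ over $\mathcal B$. By (4.7) and Cauchy's estimates, $\mathcal P(v)_{\theta_0}$ decays exponentially on the positive axis. Lemma 2.1 gives $\mathcal P(v)=0$ in $\mathfrak A/\mathfrak J$.

Among nonzero polynomials over $\mathcal B$ with $\mathcal P(v)=0$, take one of least total degree. Then the elements $\mathcal P_l=(\partial\mathcal P/\partial v^{(l)})(v)$ are not all zero. For $j\ge1$, the derivation $\Delta^{(j)}$ annihilates $\mathcal B$ and commutes with $\partial$. Hence

$$
\sum_l\mathcal P_l\,\partial^l\big(\Delta^{(j)}v\big)=0 .
$$

Evaluated in the direction $\theta_0$, this is a nontrivial linear ordinary differential equation with analytic coefficients and infinitely many linearly independent solutions, which is impossible. ∎

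### 4.5. Proofs of Theorem 4.1 and Corollary 4.2

If (1.1) holds, then (4.2) is a finite system with coefficients in $\mathcal K$ by Proposition 4.4(a). So $k,y,\gamma$ are D-algebraic, and so are $\Pi$ and $V$ by (4.3) and (3.2).

If (1.1) fails, Propositions 4.5 and 4.6 and Lemma 4.7 show that $r$ is not D-algebraic. By Proposition 4.4(b), neither is $\Pi$. The theorem is proved.

In case (a) of the corollary, (1.1) means $QB=0$. For $B\ne0$, equation (3.2) makes $\Pi$ algebraic over $\mathbb C(V')$. In case (b), (1.1) means $Q=0$, and $B^\top\Pi$ determines $\Pi$ linearly.

In case (c), we have $\Pi=k$. By (3.2) and (4.2), the matrices $V'$ and $y^\top Qy$ have the same derivative and the same limit at zero, so they coincide. Write $Q=dd^\top$ with $d\in\mathbb R^n$. If $V$ is D-algebraic, so is the nonzero row $d^\top y$. If the gain is D-algebraic too, the identity $B^\top\Pi'=(B^\top qd)(d^\top y)$ shows that $r$ is D-algebraic. This forces (1.1). The converse is part of the theorem. ∎

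## 5. Fractional differential equations

For $\beta\in\mathbb R$, let $D^\beta$ be the Riemann–Liouville derivative in $T$ with lower limit $0$. For $\beta<0$, it is the integral of order $-\beta$.

**Theorem 5.1.** *Let $\alpha\in(1/2,1)$, $n=m=1$, $A=P=0$, and $B=Q=R=1$. Let $F$ be either $V$ or $\Pi$. Then the functions $D^\beta F$, $\beta\in\mathbb R$, are algebraically independent over $\mathcal K$.*

Since $F(0+)=0$, this includes the Caputo derivatives of orders in $(0,1)$. In particular, neither the value nor the gain solves a scalar fractional Riccati equation with coefficients in $\mathcal K$.

*Proof.* Let $J$ be fractional integration of order $\alpha$ in $L_2(0,1)$, and put $K=JJ^*$. Minimizing the cost, using (3.1), and rescaling, we find

$$
V(T)=T\langle1,(I+T^{2\alpha}K)^{-1}1\rangle,\qquad \Pi(T)=T^\alpha\langle e,(I+T^{2\alpha}K)^{-1}1\rangle .
$$

The operator $K$ is compact, positive, and injective. Hence both functions are meromorphic in $|\arg T|<\pi$ and bounded near zero. Their poles are simple and lie on the rays $\arg T=\pm\pi/(2\alpha)$.

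The eigenfunctions of $K$ are continuous and vanish at zero, so the function $1$ is not a finite combination of them. Therefore $V$ has infinitely many poles on each ray. So does $\Pi$, because $V'=1-\Pi^2$. Let $T_1,T_2,\dots$ be the poles of $F$ on the upper ray, and $a_1,a_2,\dots$ the residues.

By Corollary 4.2, the functions $F,F',\dots$ are algebraically independent over $\mathcal K$. They and the elements of $\mathcal K$ are meromorphic in $|\arg T|<\pi$. It is thus enough to exclude a relation

$$
\mathcal P(T;D^{\beta_1}F,\dots,D^{\beta_l}F)=0, \tag{5.1}
$$

where the $\beta_i\notin\{0,1,2,\dots\}$ are distinct and $\mathcal P$ is a polynomial of degree $d\ge1$ with meromorphic coefficients. Choose $T_*$ on the upper ray beyond $T_1,\dots,T_{ld}$ so that $F$ and all coefficients are holomorphic at $T_*$, and the top homogeneous part $\mathcal P_d(T_*;\cdot)$ is nonzero.

Consider polygonal paths from $0$ to $T_*$ along which $|T|$ increases. Let them follow the ray except for small detours around the poles of $F$. For $\nu>0$, the analytic continuation of $D^{-\nu}F$ along such a path is

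$$
\frac{T^{\nu-1}}{\Gamma(\nu)}\int_0^T(1-\tau/T)^{\nu-1}F(\tau)\,d\tau,
$$

where the integral follows the path and the power inside it is principal. The other $D^\beta F$ are obtained by differentiation.

By the residue theorem, moving the detour at $T_j$ to the other side changes the vector $(D^{\beta_i}F(T_*))_{i=1}^l$ by

$$
v_j=\pm2\pi i\,a_j\left(\frac{(T_*-T_j)^{-\beta_i-1}}{\Gamma(-\beta_i)}\right)_{i=1}^l ,
$$

regardless of the other detours. All $T_*-T_j$ have the same argument. Generalized Vandermonde determinants with distinct positive nodes and distinct real exponents are nonzero. Hence any $l$ of the $v_j$ form a basis of $\mathbb C^l$.

Relation (5.1) persists under continuation. So there is $z\in\mathbb C^l$ such that

$$
\mathcal P\Big(T_*;\,z+\sum_{j\in\mathcal J}v_j\Big)=0\qquad\text{for all }\mathcal J\subset\{1,\dots,ld\}.
$$

Split the indices into $d$ groups of size $l$, and pick one index $j_1,\dots,j_d$ from each group. Take the alternating sum of these equalities over the subsets of $\{j_1,\dots,j_d\}$. It shows that the symmetric $d$-linear form of $\mathcal P_d(T_*;\cdot)$ vanishes at $(v_{j_1},\dots,v_{j_d})$. Each group is a basis, so $\mathcal P_d(T_*;\cdot)=0$, a contradiction. ∎

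## 6. Conclusion

For constant coefficients and $\alpha\in(1/2,1)$, condition (1.1) describes exactly when the $ci$-gradient of the value functional at constant histories satisfies algebraic differential equations over $\mathcal K$. It contains the case $Q=0$ noted in [7], together with further cases that depend on the arithmetic of $\alpha$. When it fails, the solution in [7] cannot be reduced to a finite rational system of ordinary differential equations over $\mathcal K$.

Two questions remain open:

(i) whether, for $n>1$, the failure of (1.1) always prevents $V$ alone from being D-algebraic;

(ii) whether finite systems of fractional equations with auxiliary unknowns can also be excluded.

## Appendix A. Proofs for Section 4.2

*Proof of Proposition 4.3.* Let $\mathcal E$ be convolution with $e$ in $L_2(0,T)$. With general free terms, (4.1) reads

$$
x=\phi-\mathcal ESp,\qquad p=\psi+\mathcal E^*Qx. \tag{A.1}
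$$

The operator $I+\mathcal ES\mathcal E^*Q$ is invertible, because $\mathcal ES\mathcal E^*$ and $Q$ are nonnegative. So (A.1) is uniquely solvable. Since $e\in L_2$, the functions $x-\phi$ and $p-\psi$ are continuous and bounded by $M(\|\phi\|_{L_2}+\|\psi\|_{L_2})$.

After rescaling to $[0,1]$, all data depend analytically on $T$. This gives analyticity of $y,\gamma,k,q$, and the continuous dependence of the solution on $T$ used below. The limits at zero follow from $\|e\|_{L_2(0,T)}\to0$.

We need a reciprocity relation. Put $\phi_v=e(\cdot)v$, $\psi_\ell=e(T-\cdot)^\top\ell$, and $\mathcal Q=Q(I+\mathcal ES\mathcal E^*Q)^{-1}$. The operator $\mathcal Q$ is self-adjoint. If $x$ solves (A.1) with free terms $(\phi_v,0)$, then

$$
\langle\ell,x(T)\rangle=\langle\ell,e(T)v\rangle-\langle\mathcal ES\psi_\ell,\mathcal Q\phi_v\rangle_{L_2}=\langle v,q\ell\rangle .
$$

Thus $x(T)=q^\top v$.

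Take the solution of (4.1) with horizon $T+h$ and $\ell=0$, and restrict it to $[0,T]$. It solves the system with horizon $T$ and the additional free term

$$
\psi(\tau)=\int_T^{T+h}e(\xi-\tau)^\top Qx(\xi)\,d\xi=h\,e(T-\tau)^\top Qyx_0+o(h).
$$

The remainder is $o(h)$ both in $L_2$ and at $\tau=0$. Hence $k'=qQy$.

Next let $\ell$ be arbitrary, restrict the solution to $[h,T+h]$, and shift it to $[0,T]$. The additional free term is now

$$
\phi(\tau)=\int_0^he(\tau+h-\xi)\big(Ax_0-Sp(\xi)\big)\,d\xi=h\,e(\tau)\big(Ax_0-Sp(0)\big)+o(h),
$$

in $L_2$ and at $\tau=T$. By reciprocity,

$$
y'x_0-\gamma'\ell=q^\top\big(Ax_0-S(kx_0+q\ell)\big).
$$

This completes (4.2). In particular $\gamma\ge0$, so $I+\gamma P$ is invertible.

The optimal square integrable control is characterized by $u=-B^\top p$ and (4.1) with $\ell=Px(T)$. Then $x(T)=(I+\gamma P)^{-1}yx_0$, and (3.1) says that $\Pi x_0=p(0)$. This is (4.3). ∎

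For $x_0=0$, put $u=-B^\top p$ and $z=Cx$. Then (4.1) gives

$$
\begin{aligned}
z(\tau)&=\int_0^\tau g(\tau-\xi)u(\xi)\,d\xi,\\
u(\tau)&=-B^\top e(T-\tau)^\top\ell-\int_\tau^Tg(\xi-\tau)^\top z(\xi)\,d\xi .
\end{aligned} \tag{A.2}
$$

This system is uniquely solvable for the same reason as (A.1), and

$$
q\ell=e(T)^\top\ell+\int_0^Te(\xi)^\top Cz(\xi)\,d\xi. \tag{A.3}
$$

*Proof of Proposition 4.4.* (a) A function whose Laplace transform is a strictly proper rational function of $s^\kappa$ belongs to $\mathcal K$. This follows from partial fractions, because $(s^\kappa-c)^{-j-1}$ is the transform of $\frac1{j!}\partial_c^j\big(T^{\kappa-1}E_{\kappa,\kappa}(cT^\kappa)\big)$.

If $\alpha$ is irrational, (1.1) gives $g=0$. Then $q=e(T)^\top$ has entries in $\mathcal K$.

Let $\alpha=a/d$ in lowest terms. By (1.1), $G(s)=CA^{d-1}(s^aI-A^d)^{-1}B$ is rational in $s$. Hence $g(\tau)=C_1\exp(A_1\tau)B_1$ for some constant matrices. Put

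$$
\zeta(\tau)=\int_0^\tau \exp(A_1(\tau-\xi))B_1u\,d\xi,\qquad \eta(\tau)=\int_\tau^T\exp(A_1^\top(\xi-\tau))C_1^\top z\,d\xi .
$$

Then $z=C_1\zeta$. For $v(\tau)=(\zeta,\eta)(T-\tau)$, system (A.2) becomes

$$
v'=Hv+B_2e(\tau)^\top\ell,\qquad v(0)=(\zeta(T),0),\qquad \zeta(0)=0,
$$

with constant $H$ and $B_2$. By unique solvability, the last condition is a nonsingular linear system for $\zeta(T)$.

Variation of constants and (A.3) now express $q$ rationally through the entries of $e$ and $\exp(H\,\cdot)$ and convolution products of these entries, all evaluated at $T$. Their transforms are strictly proper rational functions of $s^{1/d}$. This proves (a).

(b) We may assume $Q\neq0$. Put $w=(I+\gamma P)^{-1}y$. Equations (4.2) and (4.3) give

$$
\gamma'=q^\top Sq,\qquad (I+\gamma P)w'=q^\top(A-S\Pi),\qquad \Pi'=qQ(I+\gamma P)w+(qPw)'. \tag{A.4}
$$

Let the columns of $O$ be an orthonormal basis of the range of $P+Q$. Equations (A.4) remain valid if we replace

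$$
P,\ Q,\ \gamma,\ q,\ w\quad\text{by}\quad O^\top PO,\ O^\top QO,\ O^\top\gamma O,\ qO,\ O^\top w
$$

and keep $A,S,\Pi$. We do so without changing notation. Now $P+Q>0$. Since $w(0+)=O^\top$, the matrix $w$ has the right inverse $w^\dagger=w^\top(ww^\top)^{-1}$ outside a discrete set of $T$.

Put $\xi=qP$, and let $P^\dagger$ be the pseudoinverse of $P$. From $P(I+\gamma P)^{-1}=PP^\dagger(I+P\gamma)^{-1}P$ and (A.4), we get

$$
\xi'+qQ(I+\gamma P)=\Big(\Pi'-\xi P^\dagger(I+P\gamma)^{-1}\xi^\top(A-S\Pi)\Big)w^\dagger. \tag{A.5}
$$

Let $\mathcal M$ be the field generated over $\mathcal K$ by the entries of $\xi,\gamma,w$, and of $\Pi$ and all its derivatives. It has finite transcendence degree over $\mathcal K$.

Applying (A.5) to $v\in\ker P$ shows that $qQv$ has entries in $\mathcal M$. Moreover, $\operatorname{ran}P+Q\ker P$ is the whole space. Indeed, a vector orthogonal to both summands lies in $\ker P\cap\ker Q=\{0\}$. Hence $q$ has entries in $\mathcal M$.

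By (A.4) and (A.5), the field $\mathcal M$ is then closed under differentiation, so its elements are D-algebraic. In the original notation, $r=-CO(qO)^\top B$ has entries in $\mathcal M$. ∎

## Appendix B. Proofs for Section 4.3

We use two standard factorization results.

**(F1)** [16, Section 5.4]. For a strictly proper real rational matrix $\widehat G(\lambda)$, there is a real rational matrix $\Omega^\circ$ with $\Omega^\circ(\infty)=I$ such that $\binom{I}{\widehat G}\Omega^\circ$ has no poles and has full column rank in $\operatorname{Re}\lambda\ge0$.

**(F2)** [4, Chapters II and V]. A positive definite Hölder continuous matrix function on the unit circle equals $X^*X$, where $X^{\pm1}$ are holomorphic in the disc and continuous in its closure. The factor $X$ is unique up to a constant unitary matrix on the left.

*Proof of Proposition 4.5.* Apply (F1) to $\widehat G(\lambda)=C(\lambda I-A)^{-1}B$ and substitute $\lambda=s^\alpha$. This gives a matrix $\Phi_\circ(s)$, rational in $s^\alpha$. The function $\Phi_\circ^*\Phi_\circ$ is positive definite and Hölder continuous on the compactified imaginary axis.

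By (F2), it equals $X^*X$, where $X^{\pm1}$ are holomorphic in $\operatorname{Re}s>0$ and $X(\infty)=I$. Uniqueness gives $\overline{X(\bar s)}=X(s)$. Thus, on $\arg s=\pi/2$,

$$
(X^{[-1]})^\top X=L,\qquad\text{where } L=(\Phi_\circ^{[-1]})^\top\Phi_\circ. \tag{B.1}
$$

The matrix $L$ is rational in $s^\alpha$, is finite and invertible at $s^\alpha=0$, and equals $I$ at infinity.

By Morera's theorem, (B.1) continues $X$ across $\arg s=\pm\pi/2$. Iterating it continues $X$ meromorphically to $\mathcal L$. In every sector, $X^{\pm1}$ are bounded near zero and tend to $I$ at infinity, so they have finitely many poles there.

Put $\Phi=\Phi_\circ X^{-1}$. Construct $\Psi_\circ$ and $\Psi$ in the same way from $-\widehat G^\top$, with the two blocks exchanged. This proves (a) and the first two identities of (b).

We have $\Phi^\top\Psi=0$, and generically $\ker\Phi^\top=\operatorname{ran}\Psi$. Since $\Phi^\top(\Phi^{[-1]}-\Phi^{[1]})=0$, the difference in parentheses equals $\Psi f$ for some $f$. Multiplication by $(\Psi^{[1]})^\top$ gives $f=(\Psi^{[1]})^\top\Phi^{[-1]}$. The second identity in (4.4) follows in the same way, on multiplying by $(\Phi^{[-1]})^\top$.

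The matrix $(\Psi_\circ^{[1]})^\top\Phi_\circ^{[-1]}$ is rational in $s^\alpha$ and vanishes at $s^\alpha=0$. Hence $f=O(|s|^\alpha)$ at zero. At infinity,

$$
f=(I+o(1))\,(G^{[-1]}-G^{[1]})\,(I+o(1)),
$$

where

$$
G^{[-1]}-G^{[1]}=2i\sum_{j\ge1}\sin(\pi j\alpha)\,CA^{j-1}B\,s^{-j\alpha}.
$$

This proves Condition $(\ast)$ and shows that $\chi$ tends to zero at both zero and infinity.

For (c), write

$$
\chi=\operatorname{tr}\Big(\Phi^{[-1]}(\Phi^{[-2]})^\top\;\Psi(\Psi^{[1]})^\top\Big).
$$

By (B.1), $\Phi(\Phi^{[-1]})^\top=\Phi_\circ L^{-1}(\Phi_\circ^{[-1]})^\top$ is rational in $s^\alpha$, and the same holds for $\Psi$. So $\chi$ is rational in $s^\alpha$.

Let $j$ be the least index that violates (1.1). As $s\to\infty$,

$$
\chi(s)\sim-4e^{i\pi j\alpha}\sin^2(\pi j\alpha)\,\operatorname{tr}\big(CA^{j-1}B\,(CA^{j-1}B)^\top\big)\,s^{-2j\alpha}.
$$

The trace is positive, because $CA^{j-1}B$ is real and nonzero. A nonzero rational function that vanishes at $0$ and $\infty$ has a pole in $\mathbb C\setminus\{0\}$. This pole lifts to $\mathcal L$. ∎

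*Proof of Proposition 4.6.* Take $|\theta|<\pi/8$ such that the rays $\arg s=\theta\pm\pi$ contain no pole of $\Phi$ or $\Psi$. Let $T>0$, and let $(u,z)$ be the matrix solution of (A.2) with $\ell=C$. Then $u(0)=r^\top$. Denote by $\hat u,\hat z$ the Laplace transforms over $[0,T]$, which are entire. Put

$$
\tilde z(\tau)=\int_0^Tg(T+\tau-\xi)u(\xi)\,d\xi,\qquad \tilde u(\tau)=-g(T+\tau)^\top-\int_0^Tg(\xi+\tau)^\top z(\xi)\,d\xi .
$$

Since $\|g(\tau)\|\le M|\tau|^{\alpha-1}e^{M|\tau|}$, these functions are holomorphic and of exponential type in $|\arg\tau|\le3\pi/4$, and continuous at zero. Rotating the ray of integration shows that their Laplace transforms $\mathscr L\tilde z$ and $\mathscr L\tilde u$ extend to large $s$ in $|\arg s|\le9\pi/8$ and are $O(1/s)$ there. Also $s\mathscr L\tilde u(s)\to u(0)$ as $s\to+\infty$.

The convolution theorem and (A.2) give

$$
\hat z(s)-G(s)\hat u(s)=-e^{-sT}\mathscr L\tilde z(s),\qquad \hat u(-s)+G(s)^\top\big(\hat z(-s)+e^{sT}I\big)=-\mathscr L\tilde u(s).
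$$

For $|\arg s-\theta|\le\pi$, define

$$
w(s)=\begin{pmatrix}\hat u(s)\\ \hat z(s)+e^{-sT}I\end{pmatrix},\qquad W(s)=e^{sT}w(s)^\top\Psi(s),\qquad U(s)=w(-s)^\top\Phi(s).
$$

For large $s$, we have $W=(I-\mathscr L\tilde z)^\top\widetilde\Omega$ and $U=-(\mathscr L\tilde u)^\top\Omega$. Hence $W\to I$ and $U\to0$ at infinity, and $sU(s)\to-r$ as $s\to+\infty$. Both functions are bounded near zero, and are bounded and holomorphic in the right half-plane. By (4.4), for $\sigma\in\Gamma_\theta$,

$$
U^{[-1]}-U^{[1]}=e^{-\sigma T}Wf,\qquad W^{[-1]}-W^{[1]}=-e^{-\sigma T}Uf^\top .
$$

The poles of $U$ and $W$ belong to a finite set of points $-\zeta$ with $\operatorname{Re}\zeta>0$, independent of $T$. Near such a $\zeta$, choose a holomorphic right inverse $\Phi^\#$ of $\Phi^\top$. Then $\Phi^{[\pm1]}-\Phi^\#=\Psi\phi$ for a meromorphic matrix $\phi$ independent of $T$. So $U(-\sigma)$ has the same principal part at $\zeta$ as $e^{-\sigma T}W(\sigma)\phi(\sigma)$. Likewise, $W(-\sigma)$ has the same principal part as $e^{-\sigma T}U(\sigma)\tilde\phi(\sigma)$, with $\tilde\phi$ independent of $T$.

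Cauchy's formula now gives, for $\operatorname{Re}s>0$,

$$
\begin{aligned}
W(s)&=I-\frac1{2\pi i}\int_{\Gamma_\theta}\frac{Uf^\top e^{-\sigma T}}{\sigma+s}\,d\sigma-\frac1{2\pi i}\sum_\zeta\oint\frac{U\tilde\phi\,e^{-\sigma T}}{\sigma+s}\,d\sigma,\\
U(s)&=\frac1{2\pi i}\int_{\Gamma_\theta}\frac{Wfe^{-\sigma T}}{\sigma+s}\,d\sigma-\frac1{2\pi i}\sum_\zeta\oint\frac{W\phi\,e^{-\sigma T}}{\sigma+s}\,d\sigma .
\end{aligned}
$$

The circles are fixed, surround the points $\zeta$, and lie in $\operatorname{Re}\sigma>0$. Without them, this is system (4.5) for the pair $(Y_{11}(s),Y_{12}(-s))$.

For $T$ in a narrow sector around the positive axis, the integrals over the circles define an operator on bounded functions that is holomorphic in $T$ and has norm $O(e^{-c|T|})$. For large $|T|$, the whole system is therefore a contraction. Its solution continues $(W,U)$ holomorphically in $T$ and differs from $(Y_{11}(s),Y_{12}(-s))$ by $O(e^{-c|T|})$. Multiplying the second equation by $s$ and letting $s\to+\infty$ gives (4.7). ∎
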